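\documentclass{amsart}
\usepackage{amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\def\P{{\mathbb P}}
\def\E{{\mathbb E}}
\def\R{{\mathbb R}}
\def\e{{\mathbf e}}
\def\mk{{\mathcal{MK}}}
\def\W{{\mathcal W}}
\def\B{{\mathcal B}}
\def\C{{\mathcal C}}
\def\T{{\mathcal T}}
\def\eps{\varepsilon}
\def\<{\langle}
\def\>{\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Det}{Det}
\newcommand{\step}[1]{\par\smallskip\noindent\textbf{Step #1.}\ }

\begin{document}

\title[The matrix HV property without densities]{The matrix Hamza--Vallois
property without densities: counterexamples and a complete classification}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We find all pairs of independent, real, positive definite $r\times r$ random
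matrices $X,Y$ for which $U=(\e+X)^{-1/2}Y(\e+X)^{-1/2}$ and
$V=(\e+U)^{1/2}X(\e+U)^{1/2}$ are independent. Nothing is assumed about the
laws. Each such pair is a direct sum of independent Kummer--Wishart pairs on
simple Jordan algebras and of at most one block on which $Y$ and $V$ are
constant. In contrast to the scalar case, $X$ need not be constant on that
block: if the block has size $s\ge3$, it can have an arbitrary law on a manifold
of dimension $\lfloor s(s-1)/6\rfloor$. For $r\ge 2$ it follows that the
characterization of Ko{\l}odziejek and Piliszek, proved for positive continuous
densities, holds whenever $Y$ is not concentrated on an affine subspace of
dimension $r(r-1)/2+1$. This number cannot be lowered.
\end{abstract}

\maketitle

\section{Introduction}

Lukacs' characterization of the Gamma law, \cite{Lu55}, asks only that the two
positive random variables involved be non-degenerate. Its matrix versions ask
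for more. Olkin and Rubin, \cite{OR62}, and Casalis and Letac, \cite{CL96},
assumed an invariance property of the quotient. Bobecka and Weso{\l}owski,
\cite{BW02}, replaced invariance by smooth positive densities. Positive
densities are also assumed in the matrix characterizations of Matsumoto--Yor
type, \cite{LW00,Ko17,Ko18}, including the recent one in \cite{LPW26}. It is
natural to ask which solutions these assumptions conceal.

We answer this question for the property of Hamza and Vallois (HV),
\cite{HV16}. It states that for independent Kummer and Gamma variables $X$ and
$Y$ with matching parameters, $U=Y/(1+X)$ and $V=X(1+U)$ are independent.
Piliszek and Weso{\l}owski proved the converse, first under conditions on
densities, \cite{PW16}, and then for all non-degenerate positive variables,
\cite{PW18}. See \cite{KW25} and \cite{Gy26} for later work on related scalar
maps.

The matrix version is due to Ko{\l}odziejek and Piliszek, \cite{KP20}. Let
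$\Omega_+$ be the cone of positive definite real symmetric $r\times r$ matrices,
let $\e$ be the identity and let $\P(\alpha)x=\alpha x\alpha$. Put
\begin{equation}\label{T}
g_x=\P\big((\e+x)^{-1/2}\big),\qquad
T(x,y)=(u,v),\quad\text{where } u=g_xy,\ \ v=g_u^{-1}x .
\end{equation}
The map $T$ is an analytic involution of $\Omega_+^2$. We call $(X,Y)$ an
\emph{HV pair} if $X$ and $Y$ are independent, valued in $\Omega_+$, and the two
components of $(U,V)=T(X,Y)$ are independent.

\begin{theorem}[{\cite[Theorem 5.1]{KP20}}]\label{KP}
If $(X,Y)$ is an HV pair and $X$, $Y$ have positive continuous densities on
$\Omega_+$, then $X$ has the matrix-Kummer law $\mk(a,b,c\e)$ and $Y$ has the
Wishart law $\W(a+b,c\e)$, for some $c>0$ and $a,\,a+b>(r-1)/2$.
\end{theorem}

We know of no published weakening of the hypothesis on densities. In this paper
we remove it altogether and describe every solution that then appears.

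The new solutions are of two kinds. Those of the first kind are Kummer and
Wishart laws on Jordan subalgebras. They are to be expected, since Jordan
algebras arise in the same way from covariance hypotheses, \cite{Je88}, and from
quadratic regression, \cite{LW11}. Those of the second kind have no scalar
counterpart. The smallest one is
\begin{equation}\label{small}
X=\begin{pmatrix}9&5\xi\\5\xi&4\end{pmatrix},\qquad
U=\begin{pmatrix}9&-5\xi\\-5\xi&4\end{pmatrix},\qquad
Y=V=\begin{pmatrix}55&0\\0&5\end{pmatrix},
\end{equation}
where $\xi$ is any random sign. It can be checked by hand, as
$(\e+X)^{1/2}=\left(\begin{smallmatrix}3&\xi\\ \xi&2\end{smallmatrix}\right)$.

Our first main result, Theorem \ref{examples}, shows that for $r\ge3$ there are
infinite-dimensional families of solutions with $Y$ and $V$ constant, and that
among them $X$ can have finite support and non-singular covariance. Our second
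main result, Theorem \ref{main}, says that every HV pair is a direct sum of
solutions of the two kinds. For $r\ge2$ it gives two sharp forms of Theorem
\ref{KP}, see Corollary \ref{sharp}.
\begin{itemize}
\item It is enough that $Y$ is not concentrated on an affine subspace of
dimension $r(r-1)/2+1$. This is false for any smaller dimension.
\item The assumption that $Y$ is non-constant and that $X$, $Y$ have no
non-trivial common invariant subspace is enough if and only if $r$ is odd or
$r=2$.
\end{itemize}

Section \ref{sec2} introduces the distributions, and Section \ref{sec3} contains
the examples. In Section \ref{sec4} we find the possible supports of an HV pair.
In Section \ref{sec5} we prove that on a Jordan cone the laws must have smooth
densities, and we solve the resulting functional equation. The classification is
assembled in Section \ref{sec6}. Section \ref{sec7} lists what remains open.

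\section{Kummer and Wishart distributions on Jordan algebras}\label{sec2}

For a Euclidean space $E$, let $\Omega(E)$ be the space of its symmetric
endomorphisms, with $\<x,y\>=\tr(xy)$ and $|x|^2=\<x,x\>$. Let $\Omega_+(E)$ be
the cone of positive definite ones, and let $\Omega=\Omega(\R^r)$. The symbols
$\tr$ and $\det$ always have their matrix meaning. We write
$x\circ y=(xy+yx)/2$.

A \emph{Jordan algebra on $E$} is a linear subspace $J\subset\Omega(E)$ which
contains $\e$ and is closed under $\circ$. It is then closed under functional
calculus and under $(\alpha,x)\mapsto\P(\alpha)x$. Hence $T$ preserves $J_+^2$,
where $J_+=J\cap\Omega_+(E)$. We use the following standard facts, see
\cite[Chapters III, IV and VII]{FK94}.

\begin{itemize}
\item[(J1)] There is an orthogonal decomposition $E=E_1\oplus\dots\oplus E_m$
such that $J=J_1\oplus\dots\oplus J_m$, where $J_i$ is a simple Jordan algebra
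on $E_i$. An element of $J$ commutes with all of $J$ if and only if it is scalar
on each $E_i$. We call such an element \emph{central}.
\item[(J2)] Let $J$ be simple, of dimension $n$ and rank $\rho$. A Jordan frame
of $J$ consists of mutually orthogonal projections $p_1,\dots,p_\rho\in J$ with
sum $\e$ and with $p_iJp_i=\R p_i$. The spaces $p_iJp_j$, $i\ne j$, have a
common dimension $d\ge1$, and $n=\rho+d\rho(\rho-1)/2$.
\end{itemize}

If $w\in p_iJp_j$ with $i\ne j$, then $w+w^\top\in J$, so $ww^\top\in\R p_i$ and
$w^\top w\in\R p_j$. A non-zero $w$ is therefore a bijection between the ranges
of $p_j$ and $p_i$. Thus all $p_i$ have matrix rank $\ell=\dim E/\rho$, and
$\det$ is the $\ell$th power of the Jordan determinant. With $\kappa=n/\dim E$
and $a_J=(n-\rho)/\dim E$, the formulas of \cite{FK94} take the following form.

\begin{itemize}
\item[(J3)] For simple $J$ and $\alpha\in J_+$, the determinant of $\P(\alpha)$
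on $J$ is $\Det\P(\alpha)=(\det\alpha)^{2\kappa}$. The integral
$\int_{J_+}(\det y)^{a-\kappa}e^{-c\tr y}\,dy$ is finite if and only if $a>a_J$
and $c>0$.
\end{itemize}

For simple $J$, $a>a_J$, $b\in\R$ and $c>0$ we define probability measures on
$J_+$ by
\begin{align*}
\W_J(a,c)(dy)&\propto(\det y)^{a-\kappa}e^{-c\tr y}\,dy,\\
\mk_J(a,b,c)(dx)&\propto(\det x)^{a-\kappa}\det(\e+x)^{-(a+b)}e^{-c\tr x}\,dx .
\end{align*}
For $c>0$ the factor $\det(\e+x)^{-(a+b)}$ does not affect integrability. If
$J=\Omega$, then $\kappa=(r+1)/2$ and $a_J=(r-1)/2$, and we recover the laws
$\W(a,c\e)$ and $\mk(a,b,c\e)$ of Theorem \ref{KP}.

\section{HV property without densities}\label{sec3}

Unless stated otherwise, $x,y,u,v$ are related by \eqref{T}. As $T$ is an
involution, every statement has a counterpart with $(x,y)$ and $(u,v)$
exchanged. This is what the words \emph{by symmetry} refer to. Let $K(x,y)$ be
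minus the differential of $x\mapsto g_xy$, and put $K=K(x,y)$, $L=K(u,v)$.

\begin{lemma}\label{diff}
\textup{(i)} $K(x,y)$ is invertible whenever $y,\,\e+x\in\Omega_+$. It is smooth
in $x$ and linear in $y$, and $K(0,y)h=h\circ y$.

\textup{(ii)} The partial differentials of $T$ are
\[
\frac{\partial u}{\partial y}=g_x,\qquad
\frac{\partial u}{\partial x}=-K,\qquad
\frac{\partial v}{\partial y}=g_u^{-1}Lg_x,\qquad
\frac{\partial v}{\partial x}=g_u^{-1}(I-LK).
\]
The partial maps $y\mapsto u$, $x\mapsto u$ and $y\mapsto v$ are diffeomorphisms
onto open sets.

\textup{(iii)} $LK\to0$ when $x\to0$ with $y$ fixed, and when $u\to0$ with $v$
fixed.

The same holds with $J_+$ in place of $\Omega_+$, for any Jordan algebra $J$.
\end{lemma}

\begin{proof}
For $w\in\Omega_+$ the map $\alpha\mapsto\P(\alpha)w$ is a diffeomorphism of
$\Omega_+$, with inverse
$z\mapsto\P(w^{-1/2})\big[(\P(w^{1/2})z)^{1/2}\big]$. This gives the
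invertibility in (i) and the last claim of (ii). The rest of (i) is immediate.
The formulas in (ii) follow from $du=g_x\,dy-K\,dx$ and $dx=g_u\,dv-L\,du$. If
$x\to0$ with $y$ fixed, then $(u,v)\to(y,0)$, so $L\to0$ while $K$ stays
bounded. The other limit is symmetric. All the maps used preserve $J$.
\end{proof}

The examples of the first kind are obtained by the computation of
\cite[Theorem 3.2]{KP20}.

\begin{proposition}\label{direct}
Let $J$ be simple, $c>0$ and $a,\,a+b>a_J$. If $X\sim\mk_J(a,b,c)$ and
$Y\sim\W_J(a+b,c)$ are independent, then $U\sim\mk_J(a+b,-b,c)$ and
$V\sim\W_J(a,c)$ are independent.
\end{proposition}

\begin{proof}
By (J3), the density of $(X,U)$ on $J_+^2$ is
\[
f_X(x)f_Y(g_x^{-1}u)\det(\e+x)^\kappa\propto
(\det x)^{a-\kappa}(\det u)^{a+b-\kappa}e^{-c\tr(x+u+xu)} .
\]
The right-hand side is unchanged when $(x,a)$ and $(u,a+b)$ are exchanged.
\end{proof}

The examples of the second kind come from the remaining partial map,
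$x\mapsto v$. Its fibres are
\[
F(y,v)=\{x\in\Omega_+:\ T(x,y)\in\Omega_+\times\{v\}\}.
\]
If $Y=y$ and $X$ has any law on $F(y,v)$, then $V=v$, so $(X,Y)$ is an HV pair.
For $r=1$ the function $x\mapsto x+xy/(1+x)$ is increasing and each fibre is a
single point. In particular $F(t,t)=\{\tau(t)\}$, where $\tau(t)>0$ solves
$\tau(1+\tau)=t$. Our first main result shows that matrix fibres can be large.

\begin{theorem}\label{examples}
\textup{(i)} For $r\ge2$ there is $y\in\Omega_+$ such that $F(y,y)$ contains a
compact manifold of dimension $\lfloor r(r-1)/6\rfloor$, which consists of two
points when $r=2$.

\textup{(ii)} For $r\ge3$ there is $y\in\Omega_+$ such that $F(y,y)$ contains
$r^2-r+1$ points whose affine hull is $\Omega$.

Every law of $X$ on one of these sets, together with $Y=y$, gives an HV pair.
\end{theorem}

\begin{proof}
We begin with $2\times2$ matrices. Let $t>0$ and let $z>0$ be so large that
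$w=(z^2+t)^{1/2}<z^2$. Put $q=(z^2-w)^{1/2}$, $\sigma=\diag(1,-1)$ and
\[
\alpha=\begin{pmatrix}z+1&q\\q&z\end{pmatrix},\qquad\beta=\sigma\alpha\sigma,
\qquad\text{so that}\quad
\alpha\beta=\begin{pmatrix}w+2z+1&-q\\q&w\end{pmatrix}.
\]
As $\det(\alpha-\e)=w-z>0$, the matrices $x=\alpha^2-\e$ and
$u=\beta^2-\e=\sigma x\sigma$ are positive definite. Both
$(\alpha\beta)(\alpha\beta)^\top$ and $\alpha^2$ have off-diagonal entry
$q(2z+1)$, and hence
\[
\P(\alpha)u=(\alpha\beta)(\alpha\beta)^\top-\alpha^2=\diag(s,t),\qquad
s=(w+2z+1)^2-(z+1)^2 .
\]
Conjugating by $\sigma$ gives $\P(\beta)x=\diag(s,t)$. So $x$ and
$\sigma x\sigma$ are two distinct points of $F(y,y)$ for $y=\diag(s,t)$. The
choice $t=5$, $z=2$ gives \eqref{small}.

(i) Let $k=\lfloor(r+1)/3\rfloor$, so that $1\le k\le r-k$, and let
$y=55\,\e_k\oplus5\,\e_{r-k}$. For an $(r-k)\times k$ matrix $Q$ with
$Q^\top Q=\e_k$ put
\[
x_Q=\begin{pmatrix}9\,\e_k&5Q^\top\\
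5Q&4QQ^\top+\tau(5)(\e_{r-k}-QQ^\top)\end{pmatrix}.
\]
Complete the columns of $Q$ to an orthonormal basis of $\R^{r-k}$. In this basis
$(x_Q,y)$ is a direct sum of $k$ copies of \eqref{small} with $\xi=1$ and of
$r-2k$ copies of $(\tau(5),5)$. The map $T$ commutes with direct sums and with
orthogonal conjugation, so $x_Q\in F(y,y)$. Finally, $Q\mapsto x_Q$ embeds a
Stiefel manifold of dimension $k(r-k)-k(k+1)/2=\lfloor r(r-1)/6\rfloor$.

(ii) Fix $t$ and let $z\to\infty$ in the construction above. Then
$s=8z^2+O(z)$, and both diagonal entries of $x$ are $2z^2+O(z)$. Thus for all
large $s$ we obtain a non-diagonal matrix $x(s,t)$ whose diagonal entries are
$s/4+o(s)$. Note also that $\tau(s)=o(s)$.

Let $y=\diag(y_1,\dots,y_r)$, where $y_r=1$ and $y_{r-1},\dots,y_1$ will be
chosen large, in this order. Put $x^0=\diag(\tau(y_1),\dots,\tau(y_r))$. For
$i<j$ let $x_{ij}^+$ and $x_{ij}^-$ be obtained from $x^0$ by replacing its
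principal $\{i,j\}$ block by $x(y_i,y_j)$ and by $\sigma x(y_i,y_j)\sigma$,
respectively. These $r^2-r+1$ matrices lie in $F(y,y)$.

The differences $x_{ij}^+-x_{ij}^-$ span the symmetric matrices with zero
diagonal. Let $\pi_i$ be the $i$th diagonal matrix unit. By taking $y_i$ large
we make the diagonal matrices
\[
\frac{2}{y_i}\big(x_{ij}^++x_{ij}^--2x^0\big),\qquad j>i,
\]
as close to $\pi_i+\pi_j$ as we wish. For $r\ge3$ the matrices $\pi_i+\pi_j$,
$i<j$, span the diagonal matrices, and this property survives small
perturbations.
\end{proof}

\section{Supports}\label{sec4}

Four non-empty, relatively closed sets $S_X,S_Y,S_U,S_V\subset\Omega_+$ will be
called an \emph{admissible system} if
\[
T(S_X\times S_Y)=S_U\times S_V .
\]
For an HV pair, the supports of $X,Y,U,V$ in $\Omega_+$ form such a system,
because $T$ is a homeomorphism.

Let $\lambda_1(z)\ge\dots\ge\lambda_r(z)$ be the eigenvalues of $z$. Let $k(S)$
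be the number of indices $j$ for which $\lambda_j$ is unbounded on $S$. We first
split an admissible system into a bounded part and a part which is unbounded in
every direction.

\begin{proposition}\label{split}
The four sets of an admissible system have the same value $k$ of $k(\cdot)$.
There is a $k$-dimensional subspace $E\subset\R^r$ which is invariant under all
their elements, and the restrictions of these elements to $E^\perp$ form bounded
sets.
\end{proposition}

\begin{proof}
\step{1} A fixed congruence changes each $\lambda_j$ by a bounded factor, so
$g_xS_Y\subset S_U$ gives $k(S_Y)\le k(S_U)$. The matrix $y$ has the eigenvalues
of $u^{1/2}(\e+x)u^{1/2}\ge u$, so $k(S_U)\le k(S_Y)$. The matrix $v$ has the
eigenvalues of $x^{1/2}(\e+u)x^{1/2}=\P(w^{1/2})(\e+x+y)$, where
$w=x(\e+x)^{-1}$. Hence
\begin{equation}\label{eig}
\lambda_j(v)\ge\frac{\lambda_r(x)}{1+\lambda_r(x)}\,\lambda_j(\e+x+y),
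\end{equation}
and $k(S_Y)\le k(S_V)$. By symmetry the four numbers coincide. We may now assume
that $k\ge1$.

\step{2} For $S\subset\Omega_+$ let $\Delta(S)$ be the set of $f\in\R^r$ for
which there are $z_n\in S$, $f_n\to f$ and $t_n\to\infty$ with
$z_n\ge t_nf_nf_n^\top$. Suppose that $z_n\in S$ and $\lambda_k(z_n)\to\infty$.
Along a subsequence, the projections on the span of $k$ leading eigenvectors of
$z_n$ converge. The range of the limit is a $k$-dimensional subspace contained
in $\Delta(S)$.

By \eqref{eig} with $x$ fixed, $S_V$ contains a sequence along which
$\lambda_k\to\infty$ and $\lambda_r$ is bounded away from $0$. Applying a fixed
$g_u$, $u\in S_U$, we get a sequence $x_n\in S_X$ with the same properties. We
may assume that the corresponding projections $p_n$ converge to some $p$, with
range $E\subset\Delta(S_X)$.

Suppose that $f\in\Delta(S_Y)\setminus E$, and let $y_n\ge t_nf_nf_n^\top$ be as
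in the definition. Then
\[
x_n+y_n\ge\min\big(\lambda_k(x_n),t_n\big)\,\big(p_n+f_nf_n^\top\big),
\]
and $p+ff^\top$ has rank $k+1$. Now \eqref{eig} at $(x_n,y_n)$ shows that
$\lambda_{k+1}$ is unbounded on $S_V$, a contradiction. So
$\Delta(S_Y)\subset E$. As $\Delta(S_Y)$ contains a $k$-dimensional subspace,
$\Delta(S_Y)=E$. By symmetry $\Delta(S_V)$ is a $k$-dimensional subspace $E'$.

\step{3} Let $u_n\in S_U$, $u_n\ge t_nf_nf_n^\top$, $f_n\to f$ and
$t_n\to\infty$. Fix $v\in S_V$, and put $(x_n',y_n')=T(u_n,v)$ and
$\alpha_n=(\e+x_n')^{1/2}$. Since $(\alpha_n-\e)^2\le x_n'$,
\[
|\alpha_nf_n-f_n|^2\le f_n^\top x_n'f_n
\le\lambda_1(v)\,f_n^\top(\e+u_n)^{-1}f_n\le\lambda_1(v)/t_n\to0 .
\]
Also $y_n'=\alpha_nu_n\alpha_n\ge t_n(\alpha_nf_n)(\alpha_nf_n)^\top$. Thus
$\Delta(S_U)\subset\Delta(S_Y)=E$.

For $x\in S_X$ the inclusion $g_xS_Y\subset S_U$ gives
$(\e+x)^{-1/2}E\subset\Delta(S_U)\subset E$. So $E$ is invariant under $S_X$. By
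symmetry $\Delta(S_X)\subset E'$, and $E'$ is invariant under $S_U$. From
$E\subset\Delta(S_X)\subset E'$ we get $E=E'$. This subspace is then invariant
under $y=g_x^{-1}u$ and $v=g_u^{-1}x$ as well. All four sets $\Delta(\cdot)$ lie
in $E$, so the restrictions to $E^\perp$ are bounded.
\end{proof}

The next tool is a cone of exterior normals. For $z\in S_Z$, where $Z$ is one of
$X,Y,U,V$, let $N_Z(z)$ be the set of gradients at $z$ of smooth functions whose
restriction to $S_Z$ has a local maximum at $z$. This is a convex cone, and
$M_Z(z)=N_Z(z)-N_Z(z)$ is its linear span. Two properties are clear from the
definition.
\begin{itemize}
\item[(N1)] If $z_n\in S_Z\setminus\{z\}$, $z_n\to z$ and
$(z_n-z)/|z_n-z|\to\zeta$, then $\<\eta,\zeta\>\le0$ for all $\eta\in N_Z(z)$.
In particular $\zeta\notin N_Z(z)$.
\item[(N2)] If a smooth map sends one set into another, the adjoint of its
differential sends normals of the second set to normals of the first.
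\end{itemize}

\begin{lemma}\label{normals}
In an admissible system, for all $(x,y)\in S_X\times S_Y$,
\[
K^*M_U(u)=M_X(x)\qquad\text{and}\qquad g_xM_U(u)\subset N_Y(y).
\]
\end{lemma}

\begin{proof}
By (N2) for $x'\mapsto g_{x'}y$ we have $-K^*N_U(u)\subset N_X(x)$. By symmetry
$-L^*N_X(x)\subset N_U(u)$. Since $K$ and $L$ are invertible, a comparison of
dimensions gives $K^*M_U(u)=M_X(x)$ and $L^*M_X(x)=M_U(u)$.

The self-adjoint map $g_x$ sends $S_Y$ into $S_U$. Therefore
\[
-g_xL^*N_X(x)\subset g_xN_U(u)\subset N_Y(y).
\]
Next keep $x$ and $u$ fixed, and consider $y'\mapsto g_uv'$, where $v'$ is the
second coordinate of $T(x,y')$. This map sends $S_Y$ into $S_X$ and $y$ to $x$,
and its differential at $y$ is $Lg_x$. Therefore $g_xL^*N_X(x)\subset N_Y(y)$.
Adding the two inclusions we get $g_xL^*M_X(x)\subset N_Y(y)$.
\end{proof}

We can now treat the two extreme cases, $k=0$ and $k=r$.

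\begin{proposition}\label{bounded}
If $(X,Y)$ is an HV pair with bounded supports, then $Y$ and $V$ are almost
surely constant.
\end{proposition}

\begin{proof}
\step{1} We show that $S_Y$ is discrete in every admissible system in which
$S_X$ is compact. Fix $y\in S_Y$, and let $\zeta$ be orthogonal to the linear
space $N_Y(y)\cap(-N_Y(y))$. Let $x$ maximize $x'\mapsto\<\zeta,g_{x'}y\>$ on
$S_X$. Then $-K^*\zeta\in N_X(x)$. Lemma \ref{normals} gives first
$\zeta\in M_U(u)$ and then $\pm g_x\zeta\in N_Y(y)$. Hence
$\<\zeta,g_x\zeta\>=0$. As $g_x$ is positive definite, $\zeta=0$. So
$N_Y(y)=\Omega$, and $y$ is isolated in $S_Y$ by (N1).

\step{2} Now let $S_X$ be only bounded. The set $S_X'$ of its points of maximal
determinant is a non-empty compact subset of $\Omega_+$. We have
$\det x=\det v/\det(\e+u)$, and $(u,v)$ ranges over a product. Therefore
\[
T(S_X'\times S_Y)=S_U'\times S_V',
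\]
where $S_U'$ is the set of minimizers of $\det(\e+u)$ on $S_U$ and $S_V'$ is the
set of maximizers of $\det v$ on $S_V$. This admissible system contains the
whole of $S_Y$. By Step 1, $S_Y$ is discrete, hence countable. By symmetry so is
$S_V$.

\step{3} Let $p=\Pr(Y=y_0)$ be the largest mass of an atom of $Y$, and let $q$
be the largest mass of an atom of $V$. By symmetry we may assume that $p\ge q$.
Given $U$, the matrix $Y$ is an injective function of $V$, by Lemma \ref{diff}.
So $\Pr(Y=y_0\,|\,U)\le q$, and for every Borel set $\mathcal A$
\[
p\Pr(g_Xy_0\in\mathcal A)=\Pr(Y=y_0,\,U\in\mathcal A)\le q\Pr(U\in\mathcal A).
\]
It follows that $p=q$ and that $g_Xy_0$ has the same law as $U=g_XY$. The
operator $\E g_X$ is positive definite, so equality of the means gives
$\E Y=y_0$. Consequently
\[
\E|g_XY|^2=\E|g_Xy_0|^2+\E|g_X(Y-y_0)|^2 ,
\]
and equality of the second moments gives $Y=y_0$ almost surely. Thus $p=q=1$.
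\end{proof}

For $k=r$ we need a theorem of Bony, \cite[Th\'eor\`eme 2.1]{Bo69}. Let $S$ be
relatively closed in an open subset of a Euclidean space. Call $z'-z$ an
exterior normal at $z\in S$ if the open ball with centre $z'$ and radius
$|z'-z|$ misses $S$. If a Lipschitz vector field is orthogonal to every exterior
normal at every point of $S$, then each of its integral curves that meets $S$
stays in $S$. Exterior normals belong to our normal cones, as the function
$-|\cdot-z'|^2$ shows.

\begin{proposition}\label{cone}
If $k=r$ for an admissible system, then there is a Jordan algebra $J$ on $\R^r$
such that $S_X=S_Y=S_U=S_V=J_+$.
\end{proposition}

\begin{proof}
\step{1} If $\lambda_r(u)\to\infty$ with $v$ fixed, then $g_uv\to0$. So $0$ lies
in the closure of $S_X$. If $x\to0$ with $y$ fixed, then $T(x,y)\to(y,0)$. So
$S_Y\subset S_U$, and $0$ lies in the closure of $S_V$. If $v\to0$ with $u$
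fixed, then $T(u,v)\to(0,u)$. So $S_U\subset S_Y$. By symmetry we may write
\[
R=S_Y=S_U,\qquad R'=S_X=S_V .
\]

Lemma \ref{normals} gives $\dim M_X(x)\le\dim M_Y(y)$ for all $x\in R'$ and
$y\in R$. Its symmetric version gives the opposite inequality. Hence all the
spaces $M_Z(z)$ have the same dimension, and the inclusion in the lemma is an
equality. In particular all normal cones are linear spaces. Let $\T(y)$ and
$\T'(x)$ be their orthogonal complements for $R$ and $R'$, respectively. The
lemma now reads
\[
\T(y)=g_x^{-1}K(x,y)\,\T'(x),\qquad x\in R',\ y\in R .
\]
Choose $x_n\to0$ in $R'$ such that $\T'(x_n)$ converges to a subspace
$J\subset\Omega$. By Lemma \ref{diff}(i) and by symmetry,
\begin{equation}\label{tangent}
\T(y)=J\circ y\quad(y\in R),\qquad\T'(x)=J'\circ x\quad(x\in R'),
\end{equation}
where $J'$ is a subspace with $\dim J'=\dim J$.

\step{2} For $h\in J$, the vector field $y\mapsto2h\circ y$ on $\Omega_+$ has the
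flow $\P(\exp th)$. By \eqref{tangent} and Bony's theorem,
\begin{equation}\label{flow}
\P(\exp h)R=R,\qquad h\in J .
\end{equation}
Fix $y\in R$. The map $(h,\eta)\mapsto\P(\exp h)(y+\eta)$, defined on
$J\times N_Y(y)$, is a local diffeomorphism at $0$. By \eqref{flow} its value
lies in $R$ exactly when $y+\eta\in R$. For small $\eta$ this happens only when
$\eta=0$, by (N1). So near $y$ the set $R$ consists of the points $\P(\exp h)y$
with $h\in J$ small. In particular $R$ is a submanifold with tangent spaces
$J\circ y$. By symmetry $R'$ is a submanifold with tangent spaces $J'\circ x$.

\step{3} If $x\in R'$ is small, then $g_xy$ is a point of $R$ close to $y$. Hence
$g_xy=\P(\exp h)y$ for some $h\in J$, and so $(\e+x)^{-1/2}=\exp h$. The set
$Q=\{\log(\e+x):x\in R'\}$ is therefore contained in $J$ near $0$. It is a
relatively closed submanifold of $\Omega_+$, of dimension $\dim J$, with $0$ in
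its closure. For small $\delta$, the set $Q\cap\{|h|<\delta\}$ is thus
non-empty, open and closed in the convex set $J\cap\Omega_+\cap\{|h|<\delta\}$.
Hence
\begin{equation}\label{germ}
Q\cap\{|h|<\delta\}=J\cap\Omega_+\cap\{|h|<\delta\}\ne\emptyset .
\end{equation}

Let $h\in J\cap\Omega_+$ and let $t>0$ be small. We compute the tangent space of
$R'$ at $\exp(th)-\e$ from \eqref{germ} and from Step 2, and get
\[
(\mathrm d\exp)_{th}\,J=J'\circ\frac{\exp(th)-\e}{t}.
\]
Letting $t\to0$ gives $J=J'\circ h$. Such $h$ span $J$, so the products
$J\circ J'$ span $J$. By symmetry they span $J'$. Thus $J=J'$, and $J$ is closed
under $\circ$. It contains an invertible matrix, and $\e$ is a polynomial
without constant term in that matrix. So $J$ is a Jordan algebra.

Now \eqref{germ} says that $R'$ and $J_+$ agree near $0$. Since $\e\in J'$, the
counterpart of \eqref{flow} shows that $R'$ is invariant under dilations. Hence
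$R'=J_+$, and by symmetry $R=J_+$.
\end{proof}

\section{Densities and the functional equation}\label{sec5}

Throughout this section $J$ is a Jordan algebra of dimension $n$, not
necessarily simple. Open balls $\B(z,\eps)$, gradients and Lebesgue measure all
refer to $J$. Averaging a functional equation over one variable is a classical
way to gain regularity, see \cite{Ja05}. Here no densities are available at
first, so we average the logarithms of the masses of small balls.

\begin{proposition}\label{density}
Let $(X,Y)$ be an HV pair such that $X,Y,U,V$ all have support $J_+$. Then all
four have positive smooth densities on $J_+$.
\end{proposition}

\begin{proof}
Let $\mu_Z$ be the law of $Z\in\{X,Y,U,V\}$, and put
\[
G^Z_\eps(z)=-\log\big(\eps^{-n}\mu_Z(\B(z,\eps))\big).
\]
For each $\eps$ this function is measurable and bounded on compact subsets of
$J_+$. If $\omega$ is the volume of the unit ball, then
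\begin{equation}\label{basic}
\int e^{-G^Z_\eps(z)}\,dz\le\omega,\qquad
G^Z_{c\eps}\le G^Z_\eps+n\log c\quad(c\ge1).
\end{equation}
Below, $O(\cdot)$ refers to $\eps\to0$.

\step{1} We start with a rough bound. Suppose that $Z=\varphi(Z',W)$, where
$\varphi$ is a coordinate of $T$ and $(Z',W)$ is $(X,Y)$ or $(U,V)$. Suppose
that $\partial\varphi/\partial z'$ is invertible at $(z_0',w_0)$ and has norm
less than $1/c$ there. Let $\mathcal U$ be a neighbourhood of $z_0'$. For $z$
near $\varphi(z_0',w_0)$ and $w$ near $w_0$, the implicit function theorem gives
$z'\in\mathcal U$, close to $z_0'$, with $\varphi(z',w)=z$. Then
$\varphi(\B(z',c\eps),w)\subset\B(z,\eps)$ for small $\eps$. We integrate over
$w$ in a neighbourhood of $w_0$, which has positive probability, and obtain
\begin{equation}\label{cover}
G^Z_\eps(z)\le\sup_{\mathcal U}G^{Z'}_{c\eps}+O(1)\qquad
\text{uniformly for $z$ near $\varphi(z_0',w_0)$.}
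\end{equation}

Let $\C\subset J_+$ be a closed ball with centre $z_*$, and put
\[
\Lambda(\eps)=\max\Big(1,\ \sup_\C G^X_\eps,\ \sup_\C G^U_\eps\Big).
\]
For $u_0\in J_+$ we apply \eqref{cover} to $U=g_XY$ at the point
$(z_*,g_{z_*}^{-1}u_0)$, with $\mathcal U=\C$. Since $K(x,y)$ is linear in $y$,
we can choose $\C$ so close to $0$ that $c=2$ is allowed for all $u_0\in\C$.
Compactness and symmetry give $\Lambda(\eps)\le\Lambda(2\eps)+O(1)$. Together
with \eqref{basic} this yields
\begin{equation}\label{rough}
\Lambda(\eps)=O(\log(1/\eps)),\qquad
\Lambda(c\eps)=\Lambda(\eps)+O(1)\quad\text{for each fixed }c>0 .
\end{equation}
Taking arbitrary $u_0$ we now find that, for $Z=U$ and $Z=X$,
\begin{equation}\label{upper}
G^Z_\eps\le\Lambda(\eps)+O(1)\qquad\text{on each compact subset of }J_+ .
\end{equation}
By Lemma \ref{diff}(iii), every $v_0\in J_+$ is attained at a point where
$\partial v/\partial x$ is invertible. So \eqref{cover} extends \eqref{upper} to
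$Z=V$, and by symmetry to $Z=Y$. Since $|G|\le2G^++e^{-G}$, we conclude that for
all four $Z$ and every compact $\C'\subset J_+$
\begin{equation}\label{L1}
\int_{\C'}|G^Z_\eps(z)|\,dz=O(\Lambda(\eps)).
\end{equation}

\step{2} We prove that $\liminf_{\eps\to0}\Lambda(\eps)<\infty$. Let $\chi$ be a
smooth probability density with compact support in $J_+$, and put
$\gamma_Z(\eps)=\int G^Z_\eps\chi$. Let $\C_1\subset J_+$ be a closed ball which
contains $\C$ in its interior. The involution $T$ is locally Lipschitz, so there
is $\theta>1$ such that
\[
T\big(\B(x,\eps/\theta)\times\B(y,\eps/\theta)\big)\subset
\B(u,\eps)\times\B(v,\eps)\subset
T\big(\B(x,\theta\eps)\times\B(y,\theta\eps)\big)
\]
for $x\in\C_1$, $y\in\operatorname{supp}\chi$ and small $\eps$. We take the
measure $\mu_U\otimes\mu_V$ of these sets, pass to logarithms and integrate
against $\chi(y)\,dy$. Uniformly in $x\in\C_1$, this gives
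\begin{equation}\label{sandwich}
G^X_{\theta\eps}(x)+\gamma_Y(\theta\eps)-O(1)\le H_\eps(x)\le
G^X_{\eps/\theta}(x)+\gamma_Y(\eps/\theta)+O(1),
\end{equation}
where
\[
H_\eps(x)=\int\big(G^U_\eps(u)+G^V_\eps(v)\big)\chi(y)\,dy .
\]
By Lemma \ref{diff}(ii) we may take $u$ as the variable of integration in the
first term and $v$ in the second. Then $x$ enters only through smooth kernels,
which do not depend on $\eps$ and which vanish outside a fixed compact set when
$x\in\C_1$. So by \eqref{L1}, $H_\eps$ is Lipschitz on $\C_1$ with constant
$c_0\Lambda(\eps)$, for some $c_0$ independent of $\eps$.

Fix $\delta>0$ such that $c_0\delta\le1/2$ and $\B(x,\delta)\subset\C_1$ for all
$x\in\C$. For $x\in\C$ and $\eps<\delta/2$,
\[
\int_{\B(x,\delta)}e^{-G^X_{\eps/\theta}(x')}\,dx'\ge
\omega\,\mu_X(\B(x,\delta/2)),
\]
and the right-hand side is bounded away from $0$ on $\C$. Hence some
$x'\in\B(x,\delta)$ satisfies $G^X_{\eps/\theta}(x')\le O(1)$. Using the left
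inequality of \eqref{sandwich} at $x$ and the right one at $x'$, we get
\[
\sup_\C G^X_{\theta\eps}\le\tfrac12\Lambda(\eps)+
\gamma_Y(\eps/\theta)-\gamma_Y(\theta\eps)+O(1).
\]
The same holds with $U,V$ in place of $X,Y$. By \eqref{basic}, the differences
$\gamma_Z(\eps/\theta)-\gamma_Z(\theta\eps)$ are bounded below. Put
$\gamma=\gamma_Y+\gamma_V$. In view of \eqref{rough} we obtain
\[
\Lambda(\eps)\le2\big(\gamma(\eps/\theta)-\gamma(\theta\eps)\big)+O(1).
\]
Sum this over $\eps=\theta^{-2j}$, $j_0\le j\le N$, with $j_0$ large and fixed.
The right-hand side telescopes, and $\gamma(\theta^{-2N-1})\le O(N)$ by
\eqref{rough} and \eqref{upper}. So
$\sum_{j=j_0}^N\Lambda(\theta^{-2j})=O(N)$, which proves the claim.

\step{3} The measures $e^{-G^Z_\eps(z)}dz$ converge weakly to $\omega\mu_Z$. By
Step 2 and \eqref{upper}, $\mu_Z$ dominates a positive multiple of Lebesgue
measure on each compact subset of $J_+$. Write $\mu_Z=f_Z\,dz+\sigma_Z$ with
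$\sigma_Z$ singular. Then $f_Z$ is integrable and locally bounded away from $0$,
so $\log f_Z$ is locally integrable.

Let $\mathcal N$ be a Borel null set carrying all four $\sigma_Z$. By Lemma
\ref{diff}(ii), for each $x$ we have $u,v\notin\mathcal N$ for almost all $y$.
So the image of $\sigma_X\otimes f_Y\,dy$ under $T$ is dominated by the
restriction of $\mu_U\otimes\mu_V$ to $\mathcal N^c\times\mathcal N^c$, which is
absolutely continuous. This image is also singular, so $\sigma_X=0$. For fixed
$y$, the Jacobian of $x\mapsto v$ is analytic, and by Lemma \ref{diff}(iii) it is
not identically zero. Preimages of null sets under this map are therefore null,
and $\sigma_V=0$. By symmetry $\sigma_U=\sigma_Y=0$.

\step{4} We compute the density of $(X,U)$ from that of $(X,Y)$ and from that of
$(U,V)$. This gives
\begin{equation}\label{ae}
A(x)+B(y)=C(u)+D(v)
\end{equation}
almost everywhere, with the locally integrable functions
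\begin{equation}\label{ABCD}
\begin{aligned}
A(x)&=\log f_X(x)-\log\Det g_x,&\qquad B&=\log f_Y,\\
C(u)&=\log f_U(u)-\log\Det g_u,&D&=\log f_V .
\end{aligned}
\end{equation}
Integrate \eqref{ae} against $\chi(y)\,dy$ and change variables as in Step 2.
This shows that $A$ has a smooth version, and by symmetry so does $C$. Given
$y_0$, Lemma \ref{diff}(iii) provides $x_0$ such that $\partial v/\partial x$ is
invertible at $(x_0,y_0)$. Integrating \eqref{ae} in $x$ against a smooth
density supported near $x_0$, we see in the same way that $B$ has a smooth
version near $y_0$. The case of $D$ is symmetric.
\end{proof}

For $J=\Omega$, equation \eqref{ae} was solved in
\cite[Proposition 4.6]{KP20}. We need it for every $J$. In the proof below, the
passage to the limit in Step 2 and the commutator argument in Step 3 are taken
from \cite{KP20}.

\begin{proposition}\label{equation}
Let $A,B,C,D:J_+\to\R$ be smooth functions such that
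\begin{equation}\label{fe}
A(x)+B(g_x^{-1}u)=C(u)+D(g_u^{-1}x),\qquad x,u\in J_+ .
\end{equation}
Then there are central $p,q,\Sigma\in J$ such that, up to additive constants,
\begin{align*}
A(x)&=\<p,\log x\>-\<q,\log(\e+x)\>-\<\Sigma,x\>,&
B(y)&=\<q,\log y\>-\<\Sigma,y\>,\\
C(u)&=\<q,\log u\>-\<p,\log(\e+u)\>-\<\Sigma,u\>,&
D(v)&=\<p,\log v\>-\<\Sigma,v\>.
\end{align*}
\end{proposition}

\begin{proof}
\step{1} For $u=t\e$, equation \eqref{fe} becomes
$A(x)+B(t(\e+x))=C(t\e)+D((1+t)x)$. Let $B_1$ and $D_1$ be the gradients of
$z\mapsto\<\nabla B(z),z\>$ and $z\mapsto\<\nabla D(z),z\>$. Differentiating in
$x$, and then in $t$ at $t=1$, we get $B_1(\e+x)=D_1(2x)$. So
$D_1(z)=B_1(\e+z/2)$, and by symmetry $B_1(z)=D_1(\e+z/2)$. The iterates of
$z\mapsto\e+z/2$ converge to $2\e$. Hence $B_1$ and $D_1$ are equal to one
constant $-\Sigma\in J$. It follows that $D_0(v)=D(v)+\<\Sigma,v\>$ satisfies
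\begin{equation}\label{hom}
D_0(tv)=D_0(v)+\nu\log t,\qquad t>0,
\end{equation}
for some $\nu\in\R$.

\step{2} Replace $x$ by $tx$ in \eqref{fe} and let $t\to0$. By \eqref{hom},
$A(tx)-\nu\log t$ has a limit $A_0(x)$, and
\[
D_0(g_u^{-1}x)=A_0(x)+B(u)-C(u).
\]
The choice $u=\e$ shows that $A_0-D_0$ is constant. So $D_0(\P(\beta)x)-D_0(x)$
does not depend on $x$ when $\beta=(\e+u)^{1/2}$. By \eqref{hom} the same is
true for every $\beta\in J_+$. After subtracting a constant from $D_0$ we have
\begin{equation}\label{mult}
D_0(\P(\beta)x)=D_0(x)+D_0(\beta^2),\qquad x,\beta\in J_+ .
\end{equation}

Put $\beta=\exp(th/2)$ with $h\in J$, and differentiate at $t=0$. With
$p=\nabla D_0(\e)$ this gives $\<\nabla D_0(x),h\circ x\>=\<p,h\>$, that is,
$x\circ\nabla D_0(x)=p$. Integrating along $x=\exp(th)$ we find
$D_0(x)=\<p,\log x\>$.

Take an orthonormal eigenbasis of $x$, with eigenvalues $x_i$. For $x_i\ne x_j$,
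the $(i,j)$ entry of $x\circ\nabla D_0(x)=p$ reads
\[
\frac{x_i+x_j}{2}\cdot\frac{\log x_i-\log x_j}{x_i-x_j}\;p_{ij}=p_{ij}.
\]
The arithmetic mean of two distinct positive numbers exceeds their logarithmic
mean, so $p_{ij}=0$. Thus $p$ commutes with every $x\in J_+$ and is central. By
symmetry $B$ has the stated form with $q$ central.

\step{3} By \eqref{fe}, \eqref{mult} and its counterpart for $B$, the function
\[
\psi(x,u)=\<\Sigma,g_x^{-1}u-g_u^{-1}x\>
\]
is the sum of a function of $x$ and a function of $u$. It extends continuously
to $x=0$ and to $u=0$, so
\[
\psi(x,u)=\psi(x,0)+\psi(0,u)-\psi(0,0)=\<\Sigma,u-x\>.
\]
Substituting this in \eqref{fe} gives the formulas for $A$ and $C$.

With $\alpha=(\e+x)^{1/2}$ and $\beta=(\e+u)^{1/2}$, the last identity says that
$\<\Sigma,\alpha\beta^2\alpha\>=\<\Sigma,\beta\alpha^2\beta\>$. This polynomial
identity holds on an open set, hence for all $\alpha,\beta\in J$. It is not
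affected when a multiple of $\e$ is added to $\Sigma$, so in proving that
$\Sigma$ is central we may assume $\Sigma\in J_+$. For $\alpha=\Sigma^{1/2}$ we
get $\tr(\Sigma^2\beta^2)=\tr(\Sigma\beta\Sigma\beta)$. This means that
$\Sigma\beta-\beta\Sigma$ has zero Frobenius norm.
\end{proof}

\section{Characterization of all HV pairs}\label{sec6}

We come to the second main result.

\begin{theorem}\label{main}
Let $X$ and $Y$ be independent random matrices valued in $\Omega_+$. Then $U$
and $V$ are independent if and only if there is a non-random orthogonal
decomposition
\[
\R^r=E_0\oplus E_1\oplus\dots\oplus E_m,
\]
where $m=0$ or $E_0=\{0\}$ is allowed, such that almost surely
$X=X_0\oplus\dots\oplus X_m$ and $Y=Y_0\oplus\dots\oplus Y_m$, all the blocks
$X_i$, $Y_i$ are independent, and the following hold.
\begin{itemize}
\item[(i)] There are $y_0,v_0\in\Omega_+(E_0)$ such that $Y_0=y_0$ and
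$X_0\in F(y_0,v_0)$ almost surely. The law of $X_0$ is otherwise arbitrary.
\item[(ii)] For each $i\ge1$ there are a simple Jordan algebra $J_i$ on $E_i$
and numbers $c_i>0$ and $a_i,\,a_i+b_i>a_{J_i}$ such that
\[
X_i\sim\mk_{J_i}(a_i,b_i,c_i),\qquad Y_i\sim\W_{J_i}(a_i+b_i,c_i).
\]
\end{itemize}
\end{theorem}

\begin{proof}
The map $T$ acts block by block, so the conditions are sufficient by Section
\ref{sec3}.

Conversely, let $(X,Y)$ be an HV pair. Apply Proposition \ref{split} to the
supports and put $E_0=E^\perp$. Then $X=X_0\oplus X'$ and $Y=Y_0\oplus Y'$, and
likewise for $U$ and $V$. Both $(X_0,Y_0)$ and $(X',Y')$ are HV pairs. The first
has bounded supports, so Proposition \ref{bounded} gives (i).

The smallest eigenvalue is unbounded on the support of $Y'$. By Proposition
\ref{cone}, the supports of $X',Y',U',V'$ all equal $J_+$, for a Jordan algebra
$J$ on $E$. Decompose $J$ as in (J1). By Proposition \ref{density} the functions
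\eqref{ABCD} are smooth, so they are given by Proposition \ref{equation}. Let
$\kappa_i$ be the constant $\kappa$ of $J_i$. Write the values of $p$, $q$ and
$\Sigma$ on $E_i$ as $a_i-\kappa_i$, $a_i+b_i-\kappa_i$ and $c_i$. Since
$\Det g_x=\prod_i\det(\e+x_i)^{-\kappa_i}$ for $x=\bigoplus_ix_i$, the densities
of $X'$ and $Y'$ are the products of the densities in (ii). Integrability and
(J3) give the inequalities on the parameters.

It remains to show that $X_0$ and $X'$ are independent. The argument just given
shows that the laws of $Y'$ and $V'$ determine $J$, $p$, $q$ and $\Sigma$, and
hence the law of $X'$. Consider an event $\{X_0\in\mathcal A\}$ of positive
probability. As $U_0=g_{X_0}y_0$ is an injective function of $X_0$, this event is
determined both by $X$ and by $U$. Conditionally on it, $(X',Y')$ is therefore
still an HV pair, and the laws of $Y'$ and $V'$ are unchanged. So the law of $X'$
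is unchanged too.
\end{proof}

For $r=1$ the theorem reduces to the result of \cite{PW18}. For $r\ge2$ it tells
how far the hypothesis of Theorem \ref{KP} can be weakened. Let us call an HV
pair \emph{standard} if it satisfies the conclusion of Theorem \ref{KP}.

\begin{corollary}\label{sharp}
Let $r\ge2$ and let $(X,Y)$ be an HV pair.
\begin{itemize}
\item[(i)] If $Y$ is not concentrated on an affine subspace of $\Omega$ of
dimension $r(r-1)/2+1$, then the pair is standard. For every $r\ge2$ this
becomes false when the dimension is lowered.
\item[(ii)] Suppose that $Y$ is not constant, and that no fixed subspace other
than $\{0\}$ and $\R^r$ is almost surely invariant under both $X$ and $Y$. If
$r$ is odd or $r=2$, then the pair is standard. For every even $r\ge4$ it need
not be.
\item[(iii)] If $X$ is not concentrated on the zero set of a non-zero polynomial
of degree at most $r+1$, then the pair is standard. For every $r\ge3$ it is not
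enough that $X$ is not concentrated on an affine hyperplane.
\end{itemize}
\end{corollary}

\begin{proof}
We use the notation of Theorem \ref{main}. The pair is standard exactly when
$E_0=\{0\}$, $m=1$ and $J_1=\Omega$.

Suppose for the moment that $E_0=\{0\}$ and $m=1$, and let $J=J_1$, $p_i$,
$\rho$, $d$, $\ell$ be as in Section \ref{sec2}. For $i\ne j$, the space
$p_iJp_j$ is a $d$-dimensional space of $\ell\times\ell$ matrices whose non-zero
elements are invertible. Evaluation at a fixed non-zero vector is injective on
it, so $d\le\ell$. If $\ell$ is odd then $d=1$, because a real form of odd degree
in two variables has a non-trivial zero. If $\ell=1$, then $J=\Omega$.

(i) The affine hull of the support of $Y$ has dimension $\sum_i\dim J_i$. If
$E_0\ne\{0\}$, this is at most $r(r-1)/2$. If $m\ge2$, the matrices have a zero
off-diagonal block with at least $r-1$ entries, so the dimension is at most
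$r(r-1)/2+1$. If $E_0=\{0\}$, $m=1$ and $\ell\ge2$, then $\rho\le r/2$ and
\[
\dim J\le\rho+r(\rho-1)/2\le r^2/4\le r(r-1)/2 .
\]
Only the standard case is left. The choice $J_1=\Omega(\R^{r-1})$, $J_2=\R$
gives a non-standard pair for which the dimension equals $r(r-1)/2+1$.

(ii) The assumptions force $E_0=\{0\}$, $m=1$ and $\rho\ge2$. For $r=2$ this
gives $\ell=1$. Let $r$ be odd, so that $\ell$ is odd and $d=1$. We claim that
$(p_iJp_j)(p_jJp_1)\subset p_iJp_1$ for all $i,j$. This is trivial if $j=i$ or
$j=1$. For distinct $i,j,1$, the product $ww'$ is the $(i,1)$ block of
$2(w+w^\top)\circ(w'+w'^\top)$. For $i=1\ne j$, it is a multiple of
$ww^\top\in\R p_1$, because $d=1$. Consequently, for a non-zero $f$ in the range
of $p_1$, the $\rho$-dimensional space $\sum_ip_iJp_1f$ is invariant under $J$.
So $\rho=r$ and $\ell=1$.

For $r=2k\ge4$, let $J$ consist of the complex Hermitian $k\times k$ matrices,
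acting on $\mathbb C^k=\R^r$. This is a simple Jordan algebra different from
$\Omega$. For $f\ne0$ the space $Jf=\{z:f^*z\in\R\}$ has real dimension $r-1$. A
non-trivial invariant subspace and its orthogonal complement would both have
dimension at least $r-1$, which is impossible. Proposition \ref{direct} now
provides the counterexample.

(iii) If $m\ge1$ and the pair is not standard, then $X$ lies in a proper linear
subspace of $\Omega$. If $m=0$, then $X\in F(y_0,v_0)$. Since
$\tr(u+v)=\tr(x+y)$, the polynomial
\[
\det(\e+x)\Big(\tr(x+y_0-v_0)-\tr\big((\e+x)^{-1}y_0\big)\Big)
\]
vanishes on this fibre. Its part of highest degree is $\det x\,\tr x$, so it has
degree $r+1$. The last claim follows from Theorem \ref{examples}(ii).
\end{proof}

\section{Concluding remarks}\label{sec7}

By Corollary \ref{sharp}, an HV pair is standard as soon as one of $X$ and $Y$
has a non-zero absolutely continuous part. For $r\ge3$ the two matrices play
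different roles: a non-singular covariance is a sufficient assumption on $Y$,
but not on $X$.

Theorem \ref{main} reduces the remaining questions on HV pairs to the geometry
of the semialgebraic sets $F(y,v)$. We do not know whether
$\lfloor r(r-1)/6\rfloor$ is their largest possible dimension. Nor do we know
the least degree that works in Corollary \ref{sharp}(iii). For $r\ge3$ we have
shown that it lies between $2$ and $r+1$.

We have considered only positive definite matrices and the map \eqref{T}. Lemma
\ref{normals} uses the invertibility of $K$ and $L$, which fails on the boundary
of the cone, so singular matrices would require a further argument. The converse
problem for Vallois' transformation, raised in \cite[Section 6]{KP20}, is not
treated here.

\begin{thebibliography}{99}

\bibitem{BW02} K. Bobecka and J. Weso{\l}owski, \emph{The Lukacs--Olkin--Rubin
theorem without invariance of the ``quotient''}, Studia Math. \textbf{152}
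(2002), 147--160.

\bibitem{Bo69} J.-M. Bony, \emph{Principe du maximum, in\'egalit\'e de Harnack
et unicit\'e du probl\`eme de Cauchy pour les op\'erateurs elliptiques
d\'eg\'en\'er\'es}, Ann. Inst. Fourier \textbf{19} (1969), 277--304.

\bibitem{CL96} M. Casalis and G. Letac, \emph{The Lukacs--Olkin--Rubin
characterization of Wishart distributions on symmetric cones}, Ann. Statist.
\textbf{24} (1996), 763--786.

\bibitem{FK94} J. Faraut and A. Kor\'anyi, \emph{Analysis on Symmetric Cones},
Oxford University Press, 1994.

\bibitem{Gy26} Y. Gyotoku, \emph{The independence-preserving property and planar
web geometry}, arXiv:2607.20646 (2026).

\bibitem{HV16} M. Hamza and P. Vallois, \emph{On Kummer's distribution of type
two and a generalized beta distribution}, Statist. Probab. Lett. \textbf{118}
(2016), 60--69.

\bibitem{Ja05} A. J\'arai, \emph{Regularity Properties of Functional Equations
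in Several Variables}, Springer, 2005.

\bibitem{Je88} S. T. Jensen, \emph{Covariance hypotheses which are linear in
both the covariance and the inverse covariance}, Ann. Statist. \textbf{16}
(1988), 302--322.

\bibitem{Ko17} B. Ko{\l}odziejek, \emph{The Matsumoto--Yor property and its
converse on symmetric cones}, J. Theoret. Probab. \textbf{30} (2017), 624--638.

\bibitem{Ko18} B. Ko{\l}odziejek, \emph{A Matsumoto--Yor characterization for
Kummer and Wishart random matrices}, J. Math. Anal. Appl. \textbf{460} (2018),
976--986.

\bibitem{KP20} B. Ko{\l}odziejek and A. Piliszek, \emph{Independence
characterization for Wishart and Kummer random matrices}, REVSTAT \textbf{18}
(2020), 357--373. Statements are numbered as in arXiv:1706.09718.

\bibitem{KW25} A. E. Koudou and J. Weso{\l}owski, \emph{Independence preserving
property of Kummer laws}, Bernoulli \textbf{31} (2025), 295--311.

\bibitem{LPW26} G. Letac, M. Piccioni and J. Weso{\l}owski, \emph{GIG random
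matrices and a Yang--Baxter extension of the Matsumoto--Yor property},
arXiv:2602.12713 (2026).

\bibitem{LW00} G. Letac and J. Weso{\l}owski, \emph{An independence property for
the product of GIG and gamma laws}, Ann. Probab. \textbf{28} (2000), 1371--1383.

\bibitem{LW11} G. Letac and J. Weso{\l}owski, \emph{Why Jordan algebras are
natural in statistics: quadratic regression implies Wishart distributions},
Bull. Soc. Math. France \textbf{139} (2011), 129--144.

\bibitem{Lu55} E. Lukacs, \emph{A characterization of the gamma distribution},
Ann. Math. Statist. \textbf{26} (1955), 319--324.

\bibitem{OR62} I. Olkin and H. Rubin, \emph{A characterization of the Wishart
distribution}, Ann. Math. Statist. \textbf{33} (1962), 1272--1280.

\bibitem{PW16} A. Piliszek and J. Weso{\l}owski, \emph{Kummer and gamma laws
through independences on trees -- another parallel with the Matsumoto--Yor
property}, J. Multivariate Anal. \textbf{152} (2016), 15--27.

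\bibitem{PW18} A. Piliszek and J. Weso{\l}owski, \emph{Change of measure
technique in characterizations of the gamma and Kummer distributions}, J. Math.
Anal. Appl. \textbf{458} (2018), 967--979.

\end{thebibliography}

\end{document}
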